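\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb R}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{{\cal D}}
\newcommand{\G}{{\cal G}}
\newcommand{\Act}{{\sf A}}
\newcommand{\Bct}{{\sf B}}
\newcommand{\Supp}{{\sf Supp}}
\newcommand{\Pre}{{\sf Pre}}
\newcommand{\post}{{\sf post}}
\newcommand{\osc}{{\sf osc}}
\newcommand{\dur}{{\sf dur}}
\newcommand{\wt}{{\sf wt}}
\newcommand{\var}{{\sf var}}
\newcommand{\Cert}{{\sf Cert}}
\newcommand{\Round}{{\sf Round}}

\title{Limit Synchronization in\\ Concurrent Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle
\pagestyle{plain}

\begin{abstract}
In a concurrent stochastic game, two players choose their actions
simultaneously, and each pair of strategies determines a sequence of
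probability distributions over states. The eventually synchronizing objective
asks that some distribution in the sequence put all, or nearly all, of its mass
in a target set, at a time that may depend on the strategy of the opponent.
Doyen, Massart, and Shirmohammadi showed that sure, almost-sure, and limit-sure
winning for this objective are decidable in Markov decision processes. We
extend decidability to all finite concurrent stochastic games with rational
transition probabilities. Our results are as follows:
(a) almost-sure and limit-sure winning are decidable in doubly exponential
space and are PSPACE-hard, while sure winning remains PSPACE-complete;
(b) randomized strategies that depend only on the current state and the number
of steps are sufficient;
(c) for a semi-algebraic monotone nonexpansive map that fixes the origin, it is
decidable whether nonnegative inputs in a fixed $0/1$ direction can be timed so
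that their effect on given coordinates is negligible compared with their total
size. The exact complexity of the almost-sure and limit-sure problems is left
open.
\end{abstract}

\section{Introduction}

A finite stochastic system can be read as a model of a large population of
identical processes. Its behavior is then a sequence of probability
distributions, which record the fraction of the population in each
state~\cite{KVAK10}. A basic goal in this semantics is \emph{eventual
synchronization}: at some step, the population should be gathered in a target
set~$T$. The goal is met \emph{surely} if the mass in $T$ reaches~$1$,
\emph{almost-surely} if one strategy brings it arbitrarily close to~$1$, and
\emph{limit-surely} if the strategy may depend on the required precision.

Doyen, Massart, and Shirmohammadi proved that the three decision problems are
PSPACE-complete for Markov decision processes (MDPs)~\cite{DMS14}. Later work on
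MDPs treats synchronization that happens infinitely often or from some point
on~\cite{DMS19}, and gives explicit bounds when synchronization
fails~\cite{DB22}. The closest work to ours is that of Doyen~\cite{Doy23}, who
added an opponent and proved that the sure and almost-sure problems are still
PSPACE-complete. His games are turn-based: the opponent sees the action of the
controller before choosing his own.

We consider \emph{concurrent} games, where the two actions are chosen
simultaneously. As in~\cite{Doy23}, the step at which synchronization happens
may depend on the strategy of the opponent. We show that all three winning
modes are decidable (Table~\ref{tab:results}). The sure mode reduces at once to
MDPs. For the almost-sure and limit-sure modes we know of no earlier
decidability result in concurrent games, and we give algorithms that use doubly
exponential space. The same bound holds for almost-sure synchronization
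infinitely often. We do not prove a matching lower bound.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & \;MDPs~\cite{DMS14}\; & \multicolumn{2}{|c|}{Concurrent games}\\
\cline{3-4}
 & & Complexity & Sufficient strategies\\
\hline
Sure & PSPACE-C & PSPACE-C & \;pure, exponential memory\;\\
\hline
Almost-sure\; & PSPACE-C & \;in 2EXPSPACE\; & randomized, counting\\
\hline
Limit-sure & PSPACE-C & in 2EXPSPACE & randomized, counting\\
\hline
\end{tabular}
\end{center}
\caption{The membership problem for eventually synchronizing. All problems in
the table are PSPACE-hard.\label{tab:results}}
\end{table}

The earlier algorithms compute with sets of states, as do the qualitative
algorithms for concurrent reachability and mean-payoff games~\cite{AHK07,CI15}.
The following informal picture explains why we proceed differently. In a
concurrent game, a player may be able to complete a move within $L$ steps only
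at a risk that decreases polynomially in~$L$. The controller may need many
attempts to synchronize, since the opponent can spoil some of them. These
attempts must be far enough apart to keep the risk of the controller small, and
close enough together to make spoiling them too risky for the opponent. Thus
rates have to be compared, in addition to the periods that already matter in
MDPs.

Our solution rests on a result about monotone nonexpansive maps that may be
useful elsewhere. We iterate such a map, and between iterations we add
nonnegative multiples of a fixed vector. The \emph{vanishing problem} asks
whether these additions can be scheduled so that their effect on given
coordinates is negligible compared with their total size. We show that for
semi-algebraic maps, suitable schedules can always be built from repetition and
waiting, with a nesting depth bounded in terms of the dimension. Their existence
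is then expressed by a first-order sentence over the reals.

Several ingredients are known. The operator view of stochastic games and the use
of semi-algebraicity are classical~\cite{BK76,RS01}, and games with general
stage weights are studied by Ziliotto~\cite{Zil16}. We use a theorem on periodic
orbits of nonexpansive maps~\cite{LN12,LS05}. Our reduction of the almost-sure
mode adapts the idea of synchronization with exact support from~\cite{DMS14},
and we mix strategies of the opponent as in~\cite{Doy23}.

\section{Concurrent Games and Synchronization}\label{sec:def}

We write $\dist(S)$ for the set of probability distributions over a finite
set~$S$, and $\Supp(d)$ for the support of $d\in\dist(S)$.

\subsection{Concurrent games}

A \emph{concurrent stochastic game} $\G=\tuple{Q,\Act,\Bct,\delta}$ has a finite
set $Q$ of states, finite sets $\Act$ and $\Bct$ of actions for player~1 and
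player~2, and a transition function $\delta:Q\times\Act\times\Bct\to\dist(Q)$
with rational probabilities. In state $q$ the players independently choose
actions $a$ and $b$, and the next state is drawn from $\delta(q,a,b)$. An MDP is
a game in which $\Bct$ is a singleton. For $X\subseteq Q$ let
\[
\Pre(X)=\{q\in Q\mid \exists a\in\Act\ \forall b\in\Bct:
\Supp(\delta(q,a,b))\subseteq X\}.
\]
Throughout the paper, $n=|Q|$ and $R=(3^n)!$. Note that the $R$-th power of any
map from $2^Q$ to itself is idempotent.

\paragraph{Strategies.}
A strategy maps each finite history of states and actions to a distribution over
the actions of the player. It is \emph{pure} if these distributions are Dirac,
and \emph{counting} if they depend only on the length and the last state of the
history. We use $\alpha$ for strategies of player~1 and $\pi$ for strategies of
player~2. The strategy $\pi_u$ always plays uniformly at random.

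\subsection{Symbolic semantics}

Given an initial distribution $\mu_0$, let $\G^{\alpha,\pi}_i$ be the
distribution of the state after $i$ steps. For \emph{eventually synchronizing}
in $T\subseteq Q$, player~1 is
\begin{itemize}
\item \emph{sure winning} if
$\exists\alpha\ \forall\pi\ \exists i:\G^{\alpha,\pi}_i(T)=1$;
\item \emph{almost-sure winning} if
$\exists\alpha\ \forall\pi:\sup_i\G^{\alpha,\pi}_i(T)=1$;
\item \emph{limit-sure winning} if
$\sup_\alpha\inf_\pi\sup_i\G^{\alpha,\pi}_i(T)=1$.
\end{itemize}
Player~1 is almost-sure winning for \emph{weakly synchronizing} if
$\exists\alpha\ \forall\pi:\limsup_i\G^{\alpha,\pi}_i(T)=1$.

For fixed $\alpha$, the set of sequences $(\G^{\alpha,\pi}_i)_{i\ge0}$ is compact
in the product topology, as a continuous image of a product of simplices. It is
also convex: by Kuhn's theorem, drawing one of several strategies at random
before the play is equivalent to a single strategy, which we call their
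\emph{mixture}.

\subsection{Decision problems}

The \emph{membership problem} for a winning mode asks, given $\G$, $T$, and
$\mu_0$, whether player~1 wins in that mode. The following example shows the
polynomial rates mentioned in the introduction.

\begin{example}
The hide-or-run game (see~\cite{AHK07}) has a state $q$, an absorbing target,
and an absorbing losing state. In $q$, player~1 hides or runs, and player~2 waits
or throws. The play stays in $q$ on (hide, wait), moves to the losing state on
(run, throw), and moves to the target otherwise. Let $x_k$ be the least
probability of missing the target after $k$ steps that player~1 can guarantee
from~$q$. Then $x_0=1$ and $x_{k+1}=x_k/(1+x_k)$, so $x_k=1/(k+1)$. Player~1 is
limit-sure winning, and a horizon of about $1/\epsilon$ steps is needed for
precision~$\epsilon$.
\end{example}

\section{Monotone Operators and Schedules}\label{sec:operators}

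In this section we define and solve the vanishing problem, and then relate it to
games. Fix a vector $c\in\{0,1\}^Q$. Vectors are indexed by a subset $V$ of $Q$,
to which $c$ is restricted when needed. They are ordered componentwise, with
maximum $\vee$, minimum $\wedge$, and supremum norm $\norm{\cdot}$. A scalar also
denotes a constant vector. For $Z\subseteq V$, the vector $e_Z$ is $0$ on $Z$ and
$1$ \emph{outside}~$Z$.

\subsection{The vanishing problem}

An \emph{operator} on $V$ is a monotone map $f:\real^V\to\real^V$ such that
$f(x+r)\le f(x)+r$ for all scalars $r\ge0$. Equivalently, $f$ is monotone and
nonexpansive. If $f$ is an operator, then so are its powers and the maps
$f\vee z:x\mapsto f(x)\vee z$. For $Z\subseteq V$ and $y\in\real^V$, freezing the
coordinates outside $Z$ gives an operator on $Z$:
\[
f[Z,y]:u\mapsto f(u,\,y|_{V\setminus Z})|_Z .
\]

\paragraph{Schedules and runs.}
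A \emph{schedule} is a sequence $w=(w_0,\dots,w_t)$ of nonnegative reals. Its
\emph{duration} is $t$ and its \emph{weight} is $|w|=\sum_i w_i$. Its
\emph{positions} are the pairs $(i,u)$ with $0\le i\le t$ and $0\le u\le w_i$,
in lexicographic order, and $i$ is the \emph{time} of $(i,u)$. A \emph{run} of
$f$ along $w$ assigns a vector $y(P)$ to each position $P$ so that
\[
y(i,u)=y(i,0)+u\,c,\qquad y(i+1,0)=f(y(i,w_i)).
\]
In a \emph{super-run}, the second equality is relaxed to $\ge$. We write
$f_w(x)$ for the last vector of the run that starts in $x$. The map $f_w$ is an
operator. Hence if $f_w(x)\le x+r$ with $r\ge0$, then $N$ repetitions of $w$
lead from $x$ to a vector below $x+Nr$. (When schedules are concatenated, the two
weights at the junction are added.)

The weight $\wt(E)$ of a set of positions is its Lebesgue measure in the
variable~$u$. For an interval $I$ of positions, $\dur(I)$ is the time between
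its ends, and the \emph{oscillation} $\osc(I)$ is the diameter of $y(I)$. Without
an argument, these symbols refer to the whole run. For positions $P\le P'$ of a
run and $d=\dur[P,P']$, we have
\begin{equation}\label{eq:sandwich}
f^d(y(P))\ \le\ y(P')\ \le\ f^d(y(P))+\wt[P,P'] .
\end{equation}
To \emph{sample} a super-run of $f$ is to keep only the times in the residue
class modulo $R$ of largest weight. The result is a super-run of $f^R$ with at
least a fraction $1/R$ of the weight.

\paragraph{Decision problem.}
An operator $f$ with $f(0)=0$ \emph{vanishes on} a set $Z^*$ if for every
$\epsilon>0$ there is a schedule $w$ with $|w|>0$ and $f_w(0)\le\epsilon|w|$
on~$Z^*$. The \emph{vanishing problem} is to decide this, given $c$, $Z^*$, and
an existential formula over the ordered field of reals, with integer
coefficients, that defines the graph of~$f$.

\paragraph{Orders of magnitude.}
We compare rates in an ultrapower ${}^*\real$ of the reals~\cite{Gol98}, where
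operators, schedules, and runs are understood to be internal. The numbers $n$ and
$R$ are standard. For $u,v\ge0$ we write $u\lesssim v$ or $u=O(v)$ if $u\le Cv$
for some standard $C$, and $u\ll v$ or $u=o(v)$ if $Cu\le v$ for all
standard~$C$. We write $u\asymp v$ if $u\lesssim v\lesssim u$, and call the
classes of $\asymp$ \emph{orders}.

Besides transfer we use three standard facts. An internal property of all small
standard $\eta>0$ also holds for some infinitesimal $\eta>0$ (\emph{overspill}).
Countably many infinitesimals have an infinitesimal upper bound
(\emph{saturation}). Finally, an $O$- or $o$-bound that holds for each member of
an internal family holds uniformly.

\subsection{Orbits}

For $s\ge0$, a vector $u$ is an \emph{$s$-subsolution} of $f$ if $f(u)\ge u-s$,
and an \emph{$s$-supersolution} if $f(u)\le u+s$. So the orbit of $u$ falls
(respectively, rises) by at most $s$ per step. The $s$-subsolutions are closed
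under bounded suprema and under subtracting nonnegative scalars. If one of them
lies below $y$, then there is a greatest one below $y$, which we denote by
$D_s(y)$. Its \emph{contact set} is $\Gamma_s(y)=\{q\mid D_s(y)(q)=y(q)\}$.

\begin{lemma}\label{lem:floor}
Where $D_s$ is defined, the following hold.
\begin{enumerate}
\item[(a)] $D_s$ is monotone and nonexpansive, and $D_s(f(y))\ge D_s(y)-s$.
\item[(b)] $\Gamma_s(y)\subseteq\Gamma_{s'}(y)$ for $s\le s'$, and
$f(D_s(y))=D_s(y)-s$ outside $\Gamma_s(y)$.
\item[(c)] If $v$ is an $s$-subsolution, $r\ge0$, and $v\le y+r$ on
$\Gamma_s(y)$, then $v\le y+r$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=D_s(y)$. If $y\le y'+r$ with $r\ge0$, then $h-r$ is an $s$-subsolution
below~$y'$. Also $h-s\le f(h)\le f(y)$. This gives (a). For (b), we have
$h\le D_{s'}(y)\le y$. If $h(q)<y(q)$ and $f(h)(q)>h(q)-s$, then $h(q)$ could be
increased slightly, which is impossible. For (c), suppose that
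$\varphi=\max_q(v-h)(q)>r$. For small $\eta>0$, the $s$-subsolution
$v-\varphi+\eta$ is below $y$ on $\Gamma_s(y)$ by assumption, and it is below
$h+\eta\le y$ elsewhere. It exceeds $h$ in some coordinate, a contradiction.
Hence $v\le h+r\le y+r$.
\qed
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $j\ge1$ and $r\ge0$. If $f(y_i)\le y_{i+1}$ for $0\le i<j$ and
$y_j\le y_0+r$, then $\bigwedge_{i<j}(y_i+(j-i)r/j)$ is an $(r/j)$-supersolution.
If $f(y_i)\ge y_{i+1}$ for $0\le i<j$ and $y_j\ge y_0-r$, then
$\bigvee_{i<j}(y_i-(j-i)r/j)$ is an $(r/j)$-subsolution.
\end{lemma}

\begin{proof}
For the first claim let $u_i=y_i+(j-i)r/j$. Then $f(u_i)\le u_{i+1}+r/j$ and
$u_j\le u_0$, and we conclude by monotonicity. The second claim is dual.
\qed
\end{proof}

We use the following known result: \emph{every bounded orbit of a sup-norm
nonexpansive map on $\real^n$ converges to a periodic orbit, and every periodic
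orbit has length at most $\max_k2^k\binom nk\le3^n$} (see~\cite{LS05}
and~\cite[Chapter~4]{LN12}). It implies that an orbit of $f^R$ cannot make a large
excursion and then return.

\begin{lemma}\label{lem:return}
There is a constant $C_0\ge1$, depending only on $n$, such that for every
operator $f$, every $y$, and all $0\le j\le k$, the operator $g=f^R$ satisfies
$\norm{g^j(y)-y}\le C_0\norm{g^k(y)-y}$.
\end{lemma}

\begin{proof}
Otherwise there is an internal example with
$a=\max_{j\le k}\norm{g^j(y)-y}>0$ and $\norm{g^k(y)-y}\ll a$. Let $j$ attain the
maximum, and let $F=f^j$ and $G=F^R=g^j$. For standard $i$ we have
$g^{ik}(y)=y+o(a)$, hence $\norm{G^i(y)-y}\le2a$. The standard part of
$v\mapsto(G(y+av)-y)/a$ is therefore a nonexpansive map for which the orbit of
$0$ is bounded. So there are a vector $u$ and a standard $p\ge1$ such that
$G^p(u)=u+o(a)$, and for each standard $\eta>0$ some standard $i$ satisfies
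$\norm{G^i(y)-u}\le\eta a$.

Modulo $o(a)$, the vector $u$ is periodic under $F$. Let $u_0,\dots,u_{p'-1}$ be
its orbit, with coordinates in the divisible ordered group ${}^*\real/o(a)$.
These points are distinct, and $\norm{u_{i+1}-u_{i'+1}}\le\norm{u_i-u_{i'}}$ for
all indices modulo~$p'$. All nontrivial divisible ordered abelian groups are
elementarily equivalent, so such points also exist in $\real^V$. A nonexpansive
map on a subset of $\real^V$ extends to $\real^V$, one coordinate at a time.
Hence $p'\le3^n$, so $p'$ divides $R$ and $G(u)=u+o(a)$.

It follows that $\norm{G(G^i(y))-G^i(y)}\le3\eta a$. Applying $g^{i(k-j)}$ to both
vectors and using $g^{ik}(y)=y+o(a)$, we get $a=\norm{G(y)-y}\le4\eta a$. This is
false for $\eta<1/4$.
\qed
\end{proof}

\subsection{Runs of large weight}

The next lemma is the main step. It shows that a run of large weight and small
oscillation contains one of two patterns, at some scale. Either the run makes an
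excursion and returns, so that (H1) fails. Or it takes in weight while staying
almost still, at a point from which the orbit falls without rising, so that (H2)
fails. The lemma and its proof are about ordinary reals.

\begin{lemma}\label{lem:weight}
For every $C\ge1$ there is $C'$, depending only on $n$ and $C$, with the
following property. Let $f$ be an operator on $V$, where $c\neq0$ on $V$. Let
$s_0\ge0$, and let $y$ be a run of $g=f^R$ that stays above a $0$-subsolution
of~$g$. Suppose that for all positions $P\le P'\le P''$, with $d=\dur[P,P'']$ and
$\Delta=g^d(y(P))-y(P)$,
\begin{align*}
\osc[P,P'']&\le C\big(\norm{y(P'')-y(P)}+s_0d\big),\tag{H1}\\
\min(\wt[P,P'],\norm{\Delta})&\le
C\big(\norm{\Delta\vee0}+\osc[P,P']+s_0d\big).\tag{H2}
\end{align*}
Then $\wt\le C'(\osc+s_0\,\dur)$.
\end{lemma}

\begin{proof}
Subsolutions and contact sets refer to $g$. We prove by downward induction on $k$
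that there is a constant $B_k$ such that for every closed interval $I$ and every
$s\ge s_0$,
\begin{equation}\label{eq:claim}
\wt\{P\in I: |\Gamma_s(y(P))|\ge k\}\ \le\ B_k\big(\osc(I)+s\,\dur(I)\big).
\end{equation}
The case $k=n+1$ is trivial, and the case $k=0$ gives the lemma. For the
induction step fix $I$, $s$, and a set $\Gamma$ of size $k$. It suffices to bound
the weight $W$ of the compact set
$E=\{P\in I\mid\Gamma\subseteq\Gamma_s(y(P))\}$. Assume $W>0$.

For a position $P$ with time $i$, let
\[
A(P)=si+\sum_{q\in V}\big(D_s(y(P))(q)+si\big).
\]
By Lemma~\ref{lem:floor}(a) each term is nondecreasing, and $A$ increases over $I$
by at most $(n+1)(\osc(I)+s\,\dur(I))$. For $P\le P'$ in $E$,
\begin{equation}\label{eq:A}
s\,\dur[P,P']\le A(P')-A(P),\qquad y(P')\le y(P)+A(P')-A(P)\ \text{ on }\Gamma.
\end{equation}
We identify $\xi\in[0,W]$ with the first position of $E$ at which the accumulated
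weight of $E$ is~$\xi$. Oscillations are still taken over all positions between
the two ends.

Let $\eta>0$ be a small constant, chosen at the end. In this proof the constants
in $O(\cdot)$ depend only on $n$ and $C$, and not on~$\eta$. Define
\[
\var[\xi,\xi']=\osc[\xi,\xi']+\frac{A(\xi')-A(\xi)}{\eta},\qquad
\psi(\xi)=\sum_{q\in V}y(\xi)(q)+\frac{A(\xi)}{\eta}.
\]
It is enough to bound $W$ by a constant multiple of $\var[0,W]$. Choose $N$ such
that among any $N+1$ points in a ball of radius $3C_0C$, two are within
distance~$\eta$. Let $M>\max(3C,\,B_{k+1}(1+3C_0CN))$ and $\epsilon=\eta/(2NM)$.

\smallskip\noindent\emph{Step 1: the run does not fall after a heavy still
interval.} We claim that for $\xi<\xi'\le\xi''$ and $a>0$,
\begin{equation}\label{eq:nofall}
\begin{gathered}
\var[\xi,\xi'']\le a,\quad \osc[\xi,\xi']\le3C\eta a,\quad \xi'-\xi\ge Ma\\
\Longrightarrow\quad y(\xi'')\ge y(\xi)-O(\eta a).
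\end{gathered}
\end{equation}
Let $d=\dur[\xi,\xi'']$ and $u=g^d(y(\xi))$, so that $u\le y(\xi'')$ and
$sd\le\eta a$. We may assume $d\ge1$. Since $M>3C$, (H2) gives
$\norm{u-y(\xi)}\le3Ca$. By Lemma~\ref{lem:return}, the first $d$ steps of the
orbit of $y(\xi)$ stay within $3C_0Ca$ of $y(\xi)$.

Let $s'=3C_0CNa/d$, which is at least $s$. There is an $s'$-subsolution $v$ with
$\norm{v-u}=O(\eta a)$. Indeed, if $d<N$ then $v=u$ works, because
$\norm{g(u)-u}\le\norm{g(y(\xi))-y(\xi)}\le3C_0Ca$. If $d\ge N$, then two of the
orbit points at times $i\lfloor d/N\rfloor$, for $0\le i\le N$, are within
$\eta a$. Thus $\norm{g^j(u)-u}\le\eta a$ for some $j\ge d/(2N)$, and
Lemmas~\ref{lem:smooth} and~\ref{lem:return} provide~$v$.

Apply~\eqref{eq:claim} for $k+1$ to $[\xi,\xi'']$ and $s'$. The positions where
$\Gamma_{s'}$ has more than $k$ elements have weight less than $Ma$. By
Lemma~\ref{lem:floor}(b), some $P\in E$ between $\xi$ and $\xi'$ therefore has
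$\Gamma_{s'}(y(P))=\Gamma$. On $\Gamma$, \eqref{eq:A} gives
\[
v\le y(\xi'')+O(\eta a)\le y(P)+O(\eta a).
\]
By Lemma~\ref{lem:floor}(c), $v\le y(P)+O(\eta a)$ in all coordinates. Hence
$u\le y(\xi)+O(\eta a)$. A second use of (H2) gives $\norm{u-y(\xi)}=O(\eta a)$,
and~\eqref{eq:nofall} follows from $y(\xi'')\ge u$.

\smallskip\noindent\emph{Step 2: a covering.} We may assume
$\var[0,W]\le\epsilon W/6$, since otherwise we are done. Let
$\xi\in[W/3,2W/3]$. For small $r$, the points of $(\xi,\xi+r]$ all have the same
time, so $\osc[\xi,\xi+r]\ge r$ because $c\ne0$. Hence there is $r_\xi>0$ such that
\[
\var[\xi-r_\xi,\xi+r_\xi]\ge\epsilon r_\xi,\qquad
\var[\xi-r,\xi+r]\le\epsilon r\ \text{ for all }r\ge2r_\xi,
\]
where intervals are intersected with $[0,W]$. Note that $r_\xi\le W/6$. By
compactness and the Vitali covering lemma, there are $\xi_1<\dots<\xi_p$, with
radii $r_i=r_{\xi_i}$, such that the intervals $[\xi_i-2r_i,\xi_i+2r_i]$ are
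disjoint and $\sum_ir_i\ge W/36$.

Let $a_i=2\epsilon r_i$, and cut $[\xi_i-2r_i,\xi_i-r_i]$ into $N$ equal parts. At
two of the $N+1$ cut points the values of $y$ are within $\eta a_i$. By (H1), they
delimit an interval of length at least $r_i/N$ and oscillation at most
$2C\eta a_i$. Call its left end $\xi_i^-$. Define $\xi_i^+$ in the same way inside
$[\xi_i+r_i,\xi_i+2r_i]$.

\smallskip\noindent\emph{Step 3: summing the increments of $\psi$.}
By~\eqref{eq:nofall} with $a=a_i$, we have
$y(\xi_i^+)\ge y(\xi_i^-)-O(\eta a_i)$. By (H1) and~\eqref{eq:A},
\[
\epsilon r_i\le\var[\xi_i^-,\xi_i^+]\le
2C\Big(\norm{y(\xi_i^+)-y(\xi_i^-)}+\frac{A(\xi_i^+)-A(\xi_i^-)}{\eta}\Big).
\]
Together these give
$\psi(\xi_i^+)-\psi(\xi_i^-)\ge\epsilon r_i/(2C)-O(\eta\epsilon r_i)$.

Next let $\ell=\xi_{i+1}-\xi_i\ge2r_i$ and $a=\epsilon\ell$, so that
$\var[\xi_i^+,\xi_{i+1}^-]\le a$. If $r_i\ge\eta\ell$, then~\eqref{eq:nofall}
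applies with the interval of Step~2 that starts at~$\xi_i^+$. If $r_i<\eta\ell$,
then $[\xi_i^+,\xi_i+3\eta\ell]$ has length at least $\eta\ell$ and oscillation at
most $3\eta a$. Either this interval contains $\xi_{i+1}^-$, or~\eqref{eq:nofall}
applies with it. In all cases
$\psi(\xi_{i+1}^-)-\psi(\xi_i^+)\ge-O(\eta\epsilon\ell)$.

Adding up, $n\,\var[0,W]\ge\psi(\xi_p^+)-\psi(\xi_1^-)\ge
\epsilon W\,(1/(72C)-O(\eta))$. For $\eta$ small enough this is the required
bound on~$W$.
\qed
\end{proof}

\subsection{Certificates}

We now describe schedules by finitely many inequalities. The parameters are a
precision $K\ge1$, a base vector $x$, an amplitude $a>0$, and a cost $s\ge0$ per
step. A set $Z$ stands for the vector $x+ae_Z$, in which the coordinates outside
$Z$ have been raised. There is an \emph{edge} from $Z$ to $Z'$ for $(f,x,a,s)$ if
one of the following holds.
\begin{itemize}
\item[(E1)] $f(x+ae_Z)\le x+ae_{Z'}+a/K$.
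\item[(E2)] There are vectors $u,v$ and $\sigma>0$ with $Ks\le\sigma\le a$ such that
\begin{gather*}
u\ge x+ae_Z-a/K,\qquad v\le x+ae_{Z'}+a/K,\qquad u-2a\le v\le u,\\
f^R(u)\le u+\sigma/K,\qquad
f^R(v)(q)\le v(q)-\sigma\ \text{ whenever }v(q)\ne u(q).
\end{gather*}
\end{itemize}
Condition (E2) is a comparison of rates: the orbit falls from $u$ to $v$ at speed
$\sigma$, and nothing rises faster than $\sigma/K$.

For an operator $f$ on $V$ we define two predicates, by recursion on $|V|$.
\begin{itemize}
\item $\Round_K(f,x,a,s,Z,Z^*)$ holds if $f(x)\le x+s$ and $Ks\le a$, the
predicate $\Cert_K(f^R[Z,x+a],x|_Z,a,s)$ holds, and some path of edges for
$(f,x,a,s)$ leads from $Z$ to a superset of $Z^*$.
\item $\Cert_K(f,x,a,s)$ holds if $c=0$ on $V$, or if
$\Round_K(g,x',a',s',Z,V)$ holds for some $Z\subsetneq V$, some $x',a',s'$ with
\[
\norm{x'-x}\le a/K,\qquad 0<a'\le a,\qquad s'\ge s,
\]
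and some operator $g$ of the form $(f\vee z)^R$ or $((f\vee z)^R\vee z')^R$.
\end{itemize}
A round takes in weight without raising the coordinates in $Z$, and then waits
until those in $Z^*$ are low. A certificate repeats a round that brings all
coordinates back down.

\begin{lemma}\label{lem:sound}
Let $K$ be infinite. If $\Round_K(f,x,a,s,Z,Z^*)$ holds, then there is a schedule
$w$ of duration $t$ with $|w|\asymp a$, $st\ll a$, and
$f_w(x)\le x+ae_{Z^*}+o(a)$. If $\Cert_K(f,x,a,s)$ holds, then the same is true
with $Z^*=V$.
\end{lemma}

\begin{proof}
First, an edge from $Z$ to $Z'$ yields $k$ with $sk\ll a$ and
$f^k(x+ae_Z)\le x+ae_{Z'}+o(a)$, provided that $Ks\le a$. For (E1) take $k=1$. For
(E2) let $u_i=u\wedge(v+\max(2a-i\sigma,0))$. Treating separately the coordinates
where $v=u$ and those where $v<u$, we get $f^R(u_i)\le u_{i+1}+\sigma/K$. We have
$u_0=u$, and $u_i=v$ for $i=\lceil2a/\sigma\rceil\le3a/\sigma$. So $k=Ri$ works.

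We proceed by induction along the definition. For $\Round$, take the schedule
given by the inner certificate, of duration $t$, and scale its weights down by a
standard factor so that their sum is at most $a/2$. The run of $f^R$ from $x$ then
stays below $x+a/2+Rst\le x+a$. On $Z$ it is therefore dominated by the run of
$f^R[Z,x+a]$, and it ends below $x+ae_Z+o(a)$. Inserting zero weights gives a
schedule for~$f$. It remains to wait along the path, which we may take to have at
most $2^n$ edges.

For $\Cert$, if $c=0$ on $V$ take $w=(a)$. Otherwise repeat the schedule of the
round $\lceil a/a'\rceil$ times. The result has weight of order $a$ and duration
$t$ with $st\le s't\ll a$. Its run for $g$ from $x'$ ends below $x'+o(a)$. We
conclude because $\norm{x'-x}\ll a$, and $g\ge f^R$ or $g\ge f^{R^2}$.
\qed
\end{proof}

\subsection{Existence of certificates}

From now on operators are semi-algebraic, that is, defined by a standard formula
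with parameters in ${}^*\real$. This class is closed under the constructions used
above. ``For small $\theta$'' means for all sufficiently small standard
$\theta>0$. We need three notions.
\begin{itemize}
\item For $L\ge1$, a vector $x$ is \emph{$(L,b)$-calm} for $f$ if
$\norm{f^k(x)-x}\ll b$ for all $k\lesssim L$.
\item The operator $f$ \emph{absorbs at} $(x,a,s)$ if it has a super-run of
positive weight that stays within $o(a)$ of $x$ and satisfies
$\osc+s\,\dur\ll\wt$.
\item A run or a finite orbit is \emph{regulated} if for each standard $\eta>0$ it
splits into a standard number of intervals of oscillation at most~$\eta$.
\end{itemize}
An orbit of $f^R$ of oscillation $O(1)$ is regulated. To see this, cover it by
finitely many cells of diameter $\eta/(2C_0)$. Let each interval end at the last
visit to the cell in which it starts, and apply Lemma~\ref{lem:return}. A run of
$f^R$ whose oscillation and weight are $O(1)$ is then regulated as well: cut it
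into pieces of small standard weight and use~\eqref{eq:sandwich}.

In the next lemma, runs are measured by weight and orbits by the number of steps.

\begin{lemma}\label{lem:plateau}
Consider a regulated run or orbit of measure $m>0$, on which the coordinates in
$S_0$ stay above a standard positive number. Then there are $S\supseteq S_0$ and an
interval $I$ of measure $\asymp m$ such that, on $I$, the coordinates in $S$ stay
above a standard positive number, and the others are at most $o(1)$ outside an
internal set of measure $o(m)$.
\end{lemma}

\begin{proof}
Take a maximal $S\supseteq S_0$ for which some interval $I$ of measure $\asymp m$
has the first property. For standard $\eta>0$, split $I$ into finitely many
intervals of oscillation at most~$\eta$. On those of measure $\asymp m$, the
coordinates outside $S$ are at most $2\eta$, by maximality. The other intervals
have total measure at most $\eta m$. So the coordinates outside $S$ are at most
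$2\eta$ except on a set of measure at most $\eta m$. Apply overspill.
\qed
\end{proof}

The next two lemmas produce the two halves of a round.

\begin{lemma}\label{lem:burst}
Let $x$ be $(L,b)$-calm for $f$, and let $sL\ll b$. Let $y$ be a run of $f$, of
duration $O(L)$ and weight $m\asymp b$, that stays between $x-o(b)$ and $x+O(b)$.
Then there are $Z\subseteq V$ and a position $P$ such that, for small $\theta$:
\begin{enumerate}
\item[(i)] $y(P)\ge x+\theta be_Z-o(b)$, and $y(P)\le x+m+o(b)$ on $Z$;
\item[(ii)] $f^R[Z,x+\theta b]$ absorbs at $(x|_Z,\theta b,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate and rescale so that $x=0$ and $b=1$. Sample $y$, and let $\tilde y$ be the
run of $g=f^R$ with the same first vector and schedule as the sample. At
corresponding positions, $y-m\le\tilde y\le y$, and $\tilde y\ge-o(1)$ by calmness.
Apply Lemma~\ref{lem:plateau} to $\tilde y$ with $S_0=\emptyset$, and let
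$Z=V\setminus S$. Call the positions of $I$ outside the exceptional set \emph{low}.
Shrink $I$, keeping its weight of order $1$, so that both ends are low. Any low
position satisfies~(i).

Let $h=g[Z,\theta]$, let $t=\dur(I)$, and let $v$ be the run of $h$ from $0$ along the
schedule of~$I$. Since $\tilde y\ge\theta$ outside $Z$, we have
$v\le\tilde y|_Z+o(1)$. Thus $v\le o(1)$ at low positions, and in particular
$h^t(0)\le o(1)$. Since $g^j(0)\le\theta$, we also have
$h^j(0)\ge g^j(0)|_Z\ge-o(1)$ for $j\le t$. Therefore $v\ge-o(1)$, and
\[
h^j(0)\le h^j(h^{t-j}(0))+o(1)\le o(1)\qquad\text{for all }j\le t.
\]
Each position of $I$ follows a low position within weight $o(1)$.
By~\eqref{eq:sandwich}, the whole run $v$ stays within $o(1)$ of~$0$. Its weight has
order $1$ and $st\ll1$, which proves~(ii).
\qed
\end{proof}

\begin{lemma}\label{lem:chain}
Let $x$ be $(L,b)$-calm for $f$, and let $sL\ll b$. Suppose that
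$f^k(x+\theta_0be_{Z_0})\le x+o(b)$ on $Z^*$, for some $k\lesssim L$ and some standard
$\theta_0>0$. Then for small $\theta$ and every standard $K$, a path of edges for
$(f,x,\theta b,s)$ leads from $Z_0$ to a superset of~$Z^*$.
\end{lemma}

\begin{proof}
Again let $x=0$, $b=1$, and $g=f^R$. Write $Z\to Z'$ if there is an edge for small
$\theta$ and every standard~$K$. Say that $Z$ \emph{wins in $k$ steps} if
$k\lesssim L$ and $f^k(\theta e_Z)\le o(1)$ on $Z^*$ for small~$\theta$. A set that wins
in $0$ steps contains~$Z^*$.

\smallskip\noindent\emph{Step 1: edges of type (E1).} Let $N(Z)$ be the set of $q$
with $f(\theta e_Z)(q)\le o(1)$ for small~$\theta$. Then $Z\to N(Z)$. For each standard
$\theta>0$ there is a standard $\theta'>0$ with
$f(\theta e_Z)\ge\theta'e_{N(Z)}-o(1)$. So if $Z$ wins in $k\ge1$ steps, then $N(Z)$ wins
in $k-1$ steps. If $Z_0$ wins in a standard number of steps, we are done. Otherwise,
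for a suitable standard $j\ge R$, the set $Z_1=N^j(Z_0)$ wins in a multiple of $R$
steps. Since $N^R(Z_1)=Z_1$, we have $g(\theta e_{Z_1})\le\theta e_{Z_1}+o(1)$ for
small~$\theta$.

\smallskip\noindent\emph{Step 2: finitely many rates.} By calmness and
Lemma~\ref{lem:smooth}, there is $\kappa_0>0$ with $s\le\kappa_0\ll1/L$ such that $g$ has
a $\kappa_0$-subsolution within $o(1)$ of~$0$. Let $\kappa(Z,\theta,\eta)$ be the least
$\kappa\ge\kappa_0$ such that $g$ has a $\kappa$-supersolution within $\eta$ of
$\theta e_Z$.

On standard positive arguments, this function takes finitely many orders. Indeed it
is semi-algebraic, so by quantifier elimination each value is a root of a nonzero
polynomial $p(\theta,\eta,\cdot)$, with $p$ taken from a fixed finite family. The
coefficients $p_i$ of these polynomials lie in a finite-dimensional real subspace of
${}^*\real$. They have finitely many orders, since nonzero elements of distinct orders
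are linearly independent over $\real$. At a positive root $\kappa$, two nonzero
monomials have the same order, so $\kappa^{j-i}\asymp|p_i/p_j|$ for some $i<j$.

Let $\kappa(Z)$ represent the largest order of $\kappa(Z,\theta,\eta)$ that occurs for
arbitrarily small standard $\theta$ and some standard~$\eta$. By Step~1,
$\kappa(Z_1)\ll1$.

\smallskip\noindent\emph{Step 3: edges of type (E2).} Suppose that $1\le k\lesssim L$,
that $k\,\kappa(Z)\ll1$, and that $g^k(\theta e_Z)\le o(1)$ on $Z'$ for small~$\theta$. We
claim that $Z\to Z'$. For each standard $\eta>0$ there is an $(\eta/k)$-supersolution
$u$ within $\eta$ of $\theta e_Z$. By overspill this holds for an infinitesimal~$\eta$.
Choose $\sigma$ with $\eta/k+\kappa_0\ll\sigma\ll1/k$, and let $v=D_\sigma(u)$, taken
for~$g$. It exists and satisfies $v\ge-o(1)$, by the choice of~$\kappa_0$. Moreover
$v\le g^k(v)+k\sigma\le g^k(u)+o(1)$, so $v\le o(1)$ on~$Z'$. With
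Lemma~\ref{lem:floor}(b), all conditions of (E2) hold.

\smallskip\noindent\emph{Step 4: conclusion.} Among the sets that are reachable from
$Z_0$ and win in a multiple of $R$ steps, choose $Z$ with $\kappa(Z)$ of least order.
Say that $Z$ wins in $Rk$ steps, and let $\ell=1/\kappa(Z)$, which is infinite. If
$k\ll\ell$, then either $k=0$ or Step~3 gives $Z\to Z^*$, and we are done. Assume
$\ell\lesssim k$. We derive a contradiction.

Fix a small $\theta$ and let $u_i=g^i(\theta e_Z)$ for $0\le i\le k$. This orbit is above
$-o(1)$ and regulated. For each standard $j\ge1$ it therefore has oscillation at most
$1/j$ on some interval that starts at a time $o(\ell)$ and ends at a time of
order~$\ell$. By saturation, some $k_0$ with $1\le k_0\ll\ell$ lies in all these
intervals. Let $S_0$ be the set of coordinates where $u_{k_0}$ is not infinitesimal. For
large $j$, these coordinates stay above a standard positive number on the $j$-th
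interval. Apply Lemma~\ref{lem:plateau} there, and let $Z'=V\setminus S$. We obtain times
$k_1<k_2\le k$ with $k_2-k_1\asymp\ell$ such that $u_{k_1}$ and $u_{k_2}$ are
infinitesimal on $Z'$, and such that, for small $\theta'$, we have $u_i\ge\theta'$ on $S$
for all $i\in[k_1,k_2]$.

Step~3 with $k_0$ gives $Z\to Z'$. The set $Z'$ wins in $R(k-k_1)$ steps, because
$u_{k_1}\ge\theta'e_{Z'}-o(1)$. For $i\in[k_1,k_2]$, the vectors
$v_i=u_i\wedge(g^i(0)+\theta')$ satisfy $g(v_i)\le v_{i+1}$ and
$v_i\ge\theta'e_{Z'}-o(1)$. Both $v_{k_1}$ and $v_{k_2}$ are within $o(1)$ of
$\theta'e_{Z'}$. Lemma~\ref{lem:smooth} gives an $o(1/\ell)$-supersolution within $o(1)$ of
$\theta'e_{Z'}$. As $\kappa_0\ll1/L\lesssim1/\ell$, we get $\kappa(Z')\ll\kappa(Z)$. This
contradicts the choice of~$Z$.
\qed
\end{proof}

We can now use Lemma~\ref{lem:weight} to lower the dimension.

\begin{lemma}\label{lem:complete}
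If $f$ absorbs at $(x,a,s)$, then $\Cert_K(f,x,a,s)$ holds for every standard~$K$.
\end{lemma}

\begin{proof}
We use induction on $|V|$, and we may assume $c\ne0$ on~$V$. Let $z$ be the
componentwise minimum of the given super-run, which is then also a super-run of
$f\vee z$. Sample it, and take the run of $g=(f\vee z)^R$ with the same first vector
and schedule. This run lies between $z$ and the sample. So it stays within $o(a)$ of
$x$ and satisfies $\osc+s\,\dur\ll\wt$. Also $g(z)\ge z$. By Lemma~\ref{lem:weight} with
$s_0=s$, and by overspill, (H1) or (H2) fails for some infinite~$C$. Let $y$ denote the
vector at the position $P$ of this failure.

\smallskip\noindent\emph{Step 1: two cases.} We claim that there are $d\ge1$, $b>0$, and
$\rho\ge0$ with
\[
b\ll a,\qquad sd\le\rho\ll b,\qquad g^d(y)\le y+\rho,
\]
and a run $J$ of $g$ from $y$, of weight $m>0$, of one of two kinds.
\begin{itemize}
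\item \emph{Fall.} We have $\norm{g^d(y)-y}=b$, $\dur(J)\le d$, and
$\osc(J)\le\rho\ll m$.
\item \emph{Loop.} We have $\osc(J)=b\lesssim m$ and $\dur(J)=d$. The run $J$ ends within
$\rho$ of $y$, and $g^{id}(y)\ge y-O(b)$ uniformly for standard~$i$.
\end{itemize}
A failure of (H2) is a fall with $J=[P,P']$. Here $b\ll a$ because $g^d(y)$ lies between
$z$ and the run.

Suppose that (H1) fails. Let $J=[P,P'']$ and $b=\osc(J)$, and let $\rho$ be the term in
parentheses in~(H1). Then $d\ge1$. Also $b\lesssim m$: otherwise, by~\eqref{eq:sandwich},
$J$ is within $o(b)$ of an orbit, which contradicts Lemma~\ref{lem:return}. Choose an
infinite $N$ with $N\rho\ll b$, and let $b'=\norm{g^{Nd}(y)-y}$. If $b'\lesssim b$ we have
a loop, since $g^{id}(y)\ge g^{Nd}(y)-N\rho$ for $i\le N$. Otherwise repeat the schedule of
$J$ $N$ times. This gives a run from $y$ of oscillation $O(b)$ and weight $Nm\gg b$. It is a
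fall with parameters $Nd$, $b'$, and $O(b)$ in place of $d$, $b$, and~$\rho$. Here
$b'\ll a$ because $z\le g^{Nd}(y)\le y+N\rho$.

\smallskip\noindent\emph{Step 2: a calm base.} For a loop let $h=g$. For a fall let
$h=(g\vee z')^R$ with $z'=y-C_0b$. In that case $(g\vee z')^d(y)=g^d(y)$ by
Lemma~\ref{lem:return}, and so $h^d(y)\le g^d(y)+(R-1)\rho$. In both cases
$h^d(y)\le y+R\rho$.

For standard $i$, the standard parts of $(h^{id}(y)-y)/b$ are nonincreasing and bounded,
so they converge. By overspill and saturation, there is an infinite $j$ with $j\rho\ll b$
such that $h^{id}(y)=h^{jd}(y)+o(b)$ whenever $j\le i\lesssim j$. Let $L=jd$. By
Lemma~\ref{lem:return}, the vector $h^L(y)$ is $(L,b)$-calm for~$h$. Apply
Lemma~\ref{lem:smooth} to $d$ steps of its orbit. We get an $(L,b)$-calm vector
$x'=h^L(y)+o(b)$ such that
\[
h(x')\le x'+s',\qquad\text{where } s'=R\rho/d\ge s\ \text{ and }\ s'L\ll b .
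\]
Note that $y-O(b)\le x'\le y+o(b)$. In particular $\norm{x'-x}\ll a$.

\smallskip\noindent\emph{Step 3: a smaller operator that absorbs.} We find
$Z\subsetneq V$ and $k\lesssim L$ such that, for small~$\theta$,
\begin{equation}\label{eq:goal}
h^k(x'+\theta be_Z)\le x'+o(b),\qquad
h^R[Z,x'+\theta b]\text{ absorbs at }(x'|_Z,\theta b,s').
\end{equation}

For a fall, let $Z$ be the set of coordinates where $|y-x'|\ll b$. Then $Z\ne V$, because
$x'\le g^d(y)+o(b)$ and $g^d(y)$ is below $y$ by $b$ in some coordinate. The first part
of~\eqref{eq:goal} holds with $k=L$. The run $J$ stays within $\rho$ of $y$, so it is also a
run of $g\vee z'$. Sampling it twice gives a super-run of $h^R$ that stays above
$x'+\theta b$ outside~$Z$. Its restriction to $Z$ is a super-run of $h^R[Z,x'+\theta b]$
within $o(b)$ of $x'|_Z$. It has weight at least $m/R^2$, and
$\osc+s'\dur\lesssim\rho\ll m$. This is the second part.

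For a loop, consider the run from $y$ along two copies of the schedule of~$J$. It stays
between $x'-o(b)$ and $x'+O(b)$. Some position in the second copy is at distance at least
$b/2-o(b)$ from~$x'$. Take an interval of weight $\min(m,b/8)$ that ends there.
By~\eqref{eq:sandwich} and calmness, all its vectors are at distance at least $3b/8-o(b)$
from~$x'$. Apply Lemma~\ref{lem:burst} to this interval. Part~(ii) is the second part
of~\eqref{eq:goal}, and part~(i) forces $Z\ne V$. From the position given by the lemma,
waiting until the end of the second copy leads below $y+2\rho$. Another $L$ steps lead below
$x'+o(b)$. With (i), this gives the first part of~\eqref{eq:goal}.

By~\eqref{eq:goal}, Lemma~\ref{lem:chain}, and the induction hypothesis,
$\Round_K(h,x',\theta b,s',Z,V)$ holds for small $\theta$ and every standard~$K$. Hence
$\Cert_K(f,x,a,s)$ holds.
\qed
\end{proof}

The following theorem collects the results of this section.

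\begin{theorem}\label{theo:vanish}
A semi-algebraic operator $f$ on $V$ with $f(0)=0$ vanishes on $Z^*$ if and only if the
following sentence is true over the reals:
\[
\forall K\ge1\ \exists a>0:\ \bigvee_{Z\subseteq V}\Round_K(f,0,a,0,Z,Z^*).
\]
The vanishing problem is decidable in space polynomial in $2^{2^{O(n)}}$ and in the size of
the existential formula that defines~$f$.
\end{theorem}

\begin{proof}
If the sentence is true, transfer it to an infinite $K$ and apply Lemma~\ref{lem:sound}. We
get an internal schedule of positive weight with $f_w(0)\le o(|w|)$ on~$Z^*$. By transfer, $f$
vanishes on~$Z^*$.

Conversely, if $f$ vanishes on $Z^*$, then such an internal schedule exists. Let $b$ be its
weight and let $L\ge1$ bound its duration. The vector $0$ is $(L,b)$-calm, and the run from $0$
stays between $0$ and~$b$. Lemma~\ref{lem:burst} with $s=0$ gives a set~$Z$. By its part~(ii) and
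Lemma~\ref{lem:complete}, the inner certificate of the round exists for $a=\theta b$. By its
part~(i) and~\eqref{eq:sandwich}, Lemma~\ref{lem:chain} applies and gives the path. So for each
standard $K$ the round has witnesses in ${}^*\real$, and hence in~$\real$.

The operators that occur in the recursion have existentially definable graphs, obtained by
introducing variables for intermediate values. The recursion has depth at most $n+1$. At each
level, powers and disjunctions over sets and simple paths multiply the size of the formula by
$R^{O(1)}$. We obtain a $\forall\exists$ sentence whose size is polynomial in
$R^{n}=2^{2^{O(n)}}$ and in the size of the formula for~$f$. Sentences over the reals with a fixed
number of quantifier alternations are decidable in polynomial space~\cite{Ren92}.
\qed
\end{proof}

\paragraph{Relation with games.}
Given a game $\G$ and a target $T$, let $c=e_T$ and let
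\[
\Phi(x)(q)=\min_{p\in\dist(\Act)}\ \max_{b\in\Bct}\
\sum_{a\in\Act}\sum_{q'\in Q}p(a)\,\delta(q,a,b)(q')\,x(q').
\]
This is an operator with $\Phi(0)=0$. Its graph has an existential definition of polynomial size,
which asserts that both players have mixed actions that guarantee the given values. For a schedule
$w$ of duration $t$, backward induction shows that from the initial state $q$,
\begin{equation}\label{eq:value}
\Phi_w(0)(q)=\min_\alpha\max_\pi\sum_{i=0}^t w_{t-i}\big(1-\G^{\alpha,\pi}_i(T)\big),
\end{equation}
and that one counting strategy attains the minimum for all~$q$. The next lemma replaces a time that
depends on the opponent by weights that do not.

\begin{lemma}\label{lem:minimax}
Fix $\mu_0$, $\alpha$, $\epsilon>0$, and $t_0$. Suppose that for every $\pi$ there is $i\ge t_0$ with
$\G^{\alpha,\pi}_i(T)>1-\epsilon$. Then there is a finitely supported distribution $\lambda$ over
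$\{t_0,t_0+1,\dots\}$ such that $\sum_i\lambda_i(1-\G^{\alpha,\pi}_i(T))\le\epsilon$ for every~$\pi$.
\end{lemma}

\begin{proof}
By compactness there is $t$ such that $i$ can always be chosen in $[t_0,t]$. The vectors
$(1-\G^{\alpha,\pi}_i(T))_{t_0\le i\le t}$ form a convex set disjoint from the orthant
$\{v\mid v\ge\epsilon\}$. A separating hyperplane has a nonnegative normal vector, which we
normalize to obtain~$\lambda$.
\qed
\end{proof}

\section{Eventually Synchronization}\label{sec:eventually}

We now solve the membership problem in the three modes. The PSPACE lower bounds and the lower bounds
on memory are inherited from MDPs~\cite{DMS14}.

\subsection{Sure eventually synchronization}

The argument for this mode is the one used in~\cite{Doy23} for turn-based games.

\begin{lemma}\label{lem:sure}
The following are equivalent: (i) player~1 is sure winning; (ii)
$\G_k^{\alpha,\pi_u}(T)=1$ for some $\alpha$ and $k$; (iii) $\Supp(\mu_0)\subseteq\Pre^k(T)$ for
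some~$k$.
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Under (ii), backward induction shows that each history of length $i\le k$
with positive probability ends in $\Pre^{k-i}(T)$, which gives (iii). Under (iii), player~1 wins by
moving from $\Pre^j(T)$ to $\Pre^{j-1}(T)$ for $j=k,\dots,1$.
\qed
\end{proof}

So the problem is the same as in the MDP obtained by fixing $\pi_u$, and the results
of~\cite{DMS14} carry over.

\begin{theorem}\label{theo:sure}
For sure eventually synchronizing in concurrent stochastic games:
\begin{enumerate}
\item (Complexity). Membership is PSPACE-complete.
\item (Memory). Pure strategies with exponential memory suffice, and exponential memory may be needed.
\end{enumerate}
\end{theorem}

\subsection{Almost-sure eventually synchronization}

We first separate exact synchronization from synchronization in the long run. The same decomposition is
known for MDPs (see~\cite{DB22}).

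\begin{lemma}\label{lem:split}
Player~1 is almost-sure winning for eventually synchronizing if and only if player~1 is sure winning for
eventually synchronizing or almost-sure winning for weakly synchronizing.
\end{lemma}

\begin{proof}
One direction is immediate. For the other, suppose that both alternatives fail, and fix~$\alpha$. By
Lemma~\ref{lem:sure}, $\G^{\alpha,\pi_u}_i(T)<1$ for all~$i$. Some $\pi$ gives
$\limsup_i\G^{\alpha,\pi}_i(T)<1$. The even mixture of $\pi_u$ and $\pi$ has both properties, so it keeps
the supremum below~$1$.
\qed
\end{proof}

Let $X\subseteq Q$ satisfy $\Pre^R(X)=X$. Consider the game of $R$ steps from a state of $X$ in which
player~1 must play \emph{safely}: when $j$ steps remain, player~1 may only use actions that lead surely to
$\Pre^{j-1}(X)$. Let $\Phi_X(x)$ be the vector of values of this game for the terminal cost $x\in\real^X$.
Then $\Phi_X$ is an operator on $X$ with $\Phi_X(0)=0$. It is a composition of $R$ maps of the same form
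as~$\Phi$. Equation~\eqref{eq:value} holds for $\Phi_X$, with safe strategies and with the weights placed at
multiples of~$R$.

\begin{lemma}\label{lem:weakly}
Player~1 is almost-sure winning for weakly synchronizing if and only if there is a set $X$ with
$\Pre^R(X)=X$ such that:
\begin{itemize}
\item $\Supp(\mu_0)\subseteq\Pre^k(X)$ for some $k<R$, and
\item $\Phi_X$ vanishes on $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $X$, player~1 first moves all the mass to~$X$. For $j=1,2,\dots$, choose a schedule $w$ of weight $1$
with $(\Phi_X)_w(0)\le1/j$. This is possible because $\Phi_X$ is positively homogeneous. We may assume a
positive duration, by putting a zero weight in front. In phase $j$, player~1 uses an optimal safe counting
strategy for this schedule. Against any opponent, the mass in $T$ is at least $1-1/j$ at some step of the
phase, and all the mass is in $X$ at its end. This counting strategy is almost-sure winning.

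Conversely, let $\alpha$ be almost-sure winning. Some set $U$ is the support of $\G^{\alpha,\pi_u}_t$ for
infinitely many times $t$ in one residue class modulo~$R$. Let $t_0$ be one of them. For $i\ge0$ define
$X_i=\Pre^{t-i}(U)$, where $t\ge i+R$ is any of these times. Since $\Pre^R$ is idempotent, $X_i$ depends only
on $i$ modulo $R$, and $X_i=\Pre(X_{i+1})$. As in Lemma~\ref{lem:sure}, under $\alpha$ the state at time $i$
is surely in~$X_i$. In particular $U\subseteq X_{t_0}=\Pre^R(U)$.

For each $q\in U$ fix a history of length $t_0$ that ends in $q$ and has positive probability under $\alpha$
and~$\pi_u$. Let $p$ be the least of these probabilities. For $\epsilon>0$, take $\lambda$ from
Lemma~\ref{lem:minimax} and keep only its weights in the heaviest residue class $k$ modulo~$R$. One value
$k<R$ occurs for arbitrarily small~$\epsilon$. Let $X=X_k$. Then $\Pre^R(X)=X$ and
$\Supp(\mu_0)\subseteq X_0=\Pre^k(X)$.

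Player~2 may follow $\pi_u$ up to time $t_0$ and then play arbitrarily. So the continuation of $\alpha$ after
each chosen history has weighted cost at most $\epsilon/p$, while the weights kept sum to at least~$1/R$. We
have $X=\Pre^j(U)$ for some $j\ge R$ with $j\equiv t_0-k\pmod R$. From any state of $X$, player~1 can
therefore move surely to $U$ in $j$ steps, and then use these continuations. This strategy is safe, since
$U\subseteq\Pre^R(U)$, and the weights now fall on multiples of~$R$. By~\eqref{eq:value} there is a schedule
$w$ of positive weight with $(\Phi_X)_w(0)\le(R\epsilon/p)|w|$. Hence $\Phi_X$ vanishes on~$X$.
\qed
\end{proof}

The algorithm tests sure winning, and then tries all sets $X$ in Lemma~\ref{lem:weakly} using
Theorem~\ref{theo:vanish}. The formula for $\Phi_X$ has size polynomial in $R$ and in the size of $\G$, so
doubly exponential space suffices.

Unlike in MDPs, pure strategies are not enough. Suppose that both players choose a bit, and that the play moves
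to an absorbing target if the bits agree and stays in place otherwise. Uniform play is almost-sure winning.
Against a pure strategy, player~2 keeps the mass in the target at~$0$.

\begin{theorem}\label{theo:almost}
For almost-sure eventually synchronizing in concurrent stochastic games:
\begin{enumerate}
\item (Complexity). Membership is decidable in 2EXPSPACE and is PSPACE-hard. The upper bound also holds for
almost-sure weakly synchronizing.
\item (Memory). Randomized counting strategies suffice. Randomization and infinite memory may each be needed.
\end{enumerate}
\end{theorem}

\subsection{Limit-sure eventually synchronization}

The limit-sure mode is the vanishing problem for $\Phi$ itself.

\begin{lemma}\label{lem:limit}
Player~1 is limit-sure winning for eventually synchronizing if and only if $\Phi$ vanishes on $\Supp(\mu_0)$.
\end{lemma}

\begin{proof}
Suppose that $|w|>0$ and $\Phi_w(0)\le\epsilon|w|$ on $\Supp(\mu_0)$. By~\eqref{eq:value}, a counting strategy
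ensures against every $\pi$ that a weighted average of the numbers $1-\G^{\alpha,\pi}_i(T)$ is at
most~$\epsilon$. So one of them is at most~$\epsilon$.

Conversely, let player~1 be limit-sure winning, and let $\epsilon>0$. Some strategy $\alpha$ satisfies the
hypothesis of Lemma~\ref{lem:minimax} with $t_0=0$. Let $w$ list the resulting weights in reverse order. Since
player~2 observes the initial state, \eqref{eq:value} gives $\sum_q\mu_0(q)\,\Phi_w(0)(q)\le\epsilon$. All terms
are nonnegative, so $\Phi_w(0)(q)\le\epsilon/\mu_0(q)$ for each $q\in\Supp(\mu_0)$.
\qed
\end{proof}

With Theorem~\ref{theo:vanish} and the example preceding Theorem~\ref{theo:almost}, we obtain the result for the
last mode.

\begin{theorem}\label{theo:limit}
For limit-sure eventually synchronizing in concurrent stochastic games:
\begin{enumerate}
\item (Complexity). Membership is decidable in 2EXPSPACE and is PSPACE-hard.
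\item (Memory). For each precision, a randomized counting strategy with finite memory suffices. Randomization may
be needed, and the memory cannot be bounded independently of the precision.
\end{enumerate}
\end{theorem}

\end{document}
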